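# Universal Shortest Paths: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Turner and Hamacher proved that both versions of their universal shortest path problem are strongly NP-hard, by appeal to the hardness of two other path problems. We give one direct reduction from 3-SAT for both versions. It uses only layered graphs and the weights 0, 0, 1, 0, 0, 1, …, and so also answers their question about acyclic graphs and non-negative weights. We then shorten the proof of their positive result. For non-negative costs, and an acyclic graph or non-negative weights, the second version is equivalent to its counterpart in an expanded graph. If the costs are also monotone along all source-sink walks, it reduces to a sum shortest path problem.

## 1 Introduction

The sum shortest path problem (sum-SPP) evaluates a path by adding its edge costs. Other models use the largest cost, the $k^{th}$-largest cost, or the sum of the $k$ largest costs (see Turner [7] for a survey). Each of these sorts the costs and weights them by rank, as in the ordered weighted averages of Yager [9]. The universal shortest path problem (Univ-SPP) of Turner and Hamacher [8] allows arbitrary weights. Their main results are that both versions of Univ-SPP are strongly NP-hard [8, Theorems 1 and 2], and that the second reduces to sum-SPP for monotone costs if the graph is acyclic or the weights are non-negative [8, Theorem 6].

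The hardness proofs in [8] observe that Univ-SPP contains the cardinality constrained shortest path problem and the longest path problem. Schäfer et al. [6] repeat the second observation. These arguments take only a line or two, because the work lies in the hardness of the Hamiltonian path problem, from which both problems inherit theirs. The standard route from satisfiability to Hamiltonicity builds interlocking gadgets and then excludes every unintended way of traversing them (Karp [4], Garey and Johnson [3]). It cannot apply to acyclic graphs, where both problems are easy. Turner and Hamacher ask whether their second version stays hard for acyclic graphs or for non-negative weights. We know of no earlier answer, although we could not consult the thesis announced in [8]. For non-negative, non-increasing weights, approximation algorithms are discussed by Chen et al. [1].

In this paper we bypass Hamiltonicity. Our graph is a chain of two-way choices, so every path is a truth assignment and there are no unintended paths to exclude. The clauses need no gadgets either, since the sorting in the objective function evaluates them. Such chains are a standard device. The closest use we know is by Kasperski and Zieliński [5, Theorem 5], who sort total path costs over many scenarios, one per clause. A chain with a separate cost range for each link appears in [8, Example 4]. Our step is to give a separate range to each *clause*, which makes a single cost function sufficient.

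Section 2 contains the definitions and Section 3 the hardness proof. In Section 4 we prove [8, Theorem 6]. There the construction and the underlying ideas are those of [8], and we claim only a shorter arrangement. Section 5 compares the proofs. No result of [8] is used.

## 2 Universal Shortest Path Problems

Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ edges and costs $c:E\to\mathbb R$. As in [8], parallel edges are allowed, no edge enters the source $s$, and no edge leaves the sink $t\ne s$. We assume that $t$ is reachable from $s$. A walk may repeat nodes and edges, whereas a path may not.

For a walk $W$ with edges $e_1,\dots,e_l$, put $l(W):=l$ and let $c_{(1)}(W)\ge\dots\ge c_{(l)}(W)$ be the numbers $c(e_1),\dots,c(e_l)$ in sorted order. For $i>l$, put $c_{(i)}(W):=0$.

**Definition 1.** Given weight vectors $\lambda^l\in\mathbb R^l$ for $l=1,\dots,n-1$, the sequential problem **Univ-SPP$(1,\dots,n-1)$** asks for an $(s,t)$-path $P$ minimizing $\sum_{i=1}^{l(P)}\lambda^{l(P)}_i c_{(i)}(P)$.

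**Definition 2.** Given costs $c\ge0$ and one weight vector $\lambda\in\mathbb R^m$, the problem **Univ-SPP$(|E|)$** asks for an $(s,t)$-path $P$ minimizing

$$f_\lambda(P):=\sum_{i=1}^m\lambda_i c_{(i)}(P).\tag{1}$$

The same formula defines $f_\lambda(W)$ for walks with at most $m$ edges.

We call $G$ **layered** if $V$ has a partition $V_0=\{s\},V_1,\dots,V_l=\{t\}$ in which each edge leads from one class to the next. Layered graphs are acyclic.

## 3 Universal Shortest Paths: Complexity

We use one external result, the NP-completeness of 3-SAT: given clauses of exactly three literals each, decide whether some truth assignment satisfies them all (Cook [2]; see [3, Theorem 3.1]).

**Theorem 1.** *Univ-SPP$(1,\dots,n-1)$ and Univ-SPP$(|E|)$ are strongly NP-hard. This holds even if the graph is layered, the costs are positive integers, and every weight vector is an initial segment of $(0,0,1,0,0,1,\dots)$.*

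*Proof.* Let $C_1,\dots,C_q$ be an instance of 3-SAT, and let $x_1,\dots,x_p$ be the variables occurring in it. Take nodes $s=v_0,v_1,\dots,v_p=t$. Join $v_{i-1}$ to $v_i$ by two directed paths with new inner nodes, called branches, one for each truth value of $x_i$. Each branch has one edge for each occurrence of $x_i$ or $\neg x_i$. The edge for an occurrence in $C_j$ costs

$$2j\ \text{ if the branch makes this literal true},\qquad 2j+1\ \text{ otherwise}.$$

The two branches of each variable have equal length, so the graph is layered. Its $(s,t)$-paths correspond bijectively to the truth assignments.

Every $(s,t)$-path $P$ has three edges for each clause $C_j$, with costs in $\{2j,2j+1\}$. Sorting therefore lists the triple of $C_q$ first, then that of $C_{q-1}$, and so on. In both problems the weights select the smallest cost of each triple. This is $2j$ if $C_j$ is satisfied and $2j+1$ if it is not. Hence the objective value of $P$ is

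$$q(q+1)+\bigl|\{j:\ P\text{ does not satisfy }C_j\}\bigr|.\tag{2}$$

The optimum thus equals $q(q+1)$ exactly when the clauses are satisfiable. The graph has $6q$ edges and all costs are at most $2q+1$, so the hardness is strong. □

Parallel edges can be avoided by listing each clause twice.

*Example 1.* Let $C_1=x_1\vee x_2\vee x_3$ and $C_2=\neg x_1\vee\neg x_2\vee x_3$. The branches carry the following costs.

| Variable | Branch "true" | Branch "false" |
|---|---|---|
| $x_1$ | 2, 5 | 3, 4 |
| $x_2$ | 2, 5 | 3, 4 |
| $x_3$ | 2, 4 | 3, 5 |

The satisfying assignment (true, false, false) has sorted costs $(5,5,\mathbf 4,3,3,\mathbf 2)$ and value $6$. The assignment (true, true, false) violates $C_2$. It has sorted costs $(5,5,\mathbf 5,3,2,\mathbf 2)$ and value $7$.

## 4 Universal Shortest Paths with Monotone Costs

This section concerns Univ-SPP$(|E|)$, so $c\ge0$ throughout. We describe the graph of [8, Definition 9] by means of a loop.

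**Definition 3.** Attach a loop of cost $0$ to $t$, without counting it in $m$. The **expanded graph** $G'$ has nodes $v(k)$ for $v\in V$ and $0\le k\le m$. For each edge $e=(u,v)$, the loop included, and each $1\le k\le m$, it has an edge $e(k)$ of cost $c(e)$ from $u(k-1)$ to $v(k)$. Its source is $s(0)$ and its sink is $t(m)$.

A source-sink path of $G'$ lists an $(s,t)$-walk of $G$ followed by loops, and the loops supply the trailing zeros in (1). Thus Univ-SPP$(|E|)$ in $G'$ minimizes $f_\lambda$ over the $(s,t)$-walks of $G$ with at most $m$ edges.

We call the costs **monotone** if they are non-increasing along every $(s,t)$-walk of $G$, or non-decreasing along every such walk.

**Theorem 2** ([8, Theorem 6]). *Let $c\ge0$, and let $G$ be acyclic or $\lambda\ge0$.*

*a) Univ-SPP$(|E|)$ in $G$ and in $G'$ are equivalent: their optimal values agree, and an optimal solution of either yields one of the other.*

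*b) If the costs are also monotone, the problem is solved by one sum-SPP with modified costs, in $O(m(m+n))$ arithmetic operations.*

*Proof.* a) Let $W$ be a walk that is optimal for $G'$, and let $P$ be any $(s,t)$-path made of edges of $W$. If $G$ is acyclic, then $P=W$. Otherwise $\lambda\ge0$. For $i\le l(P)$, the $i$ most expensive edges of $P$ occur in $W$, so $c_{(i)}(P)\le c_{(i)}(W)$. For $i>l(P)$ this inequality holds because its left side is $0$. In either case $f_\lambda(P)\le f_\lambda(W)$. Every $(s,t)$-path is a walk with at most $m$ edges, so $P$ is optimal for both problems. Hence so is every other optimal path of $G$.

b) Reversing all edges and exchanging $s$ and $t$ preserves the hypotheses and all objective values, so we may assume that the costs are non-increasing. An $(s,t)$-walk $W=(e_1,\dots,e_l)$ with $l\le m$ is then already sorted, and

$$f_\lambda(W)=\sum_{k=1}^l\lambda_kc(e_k).\tag{3}$$

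This is its sum cost in $G'$ when $e(k)$ is given the cost $\lambda_kc(e)$. As $G'$ is acyclic, one pass through its $n(m+1)$ nodes and $m(m+1)$ edges finds a shortest path, whatever the signs of these costs. Now apply a). □

A layered graph is acyclic, and each of its edges can occupy only one position in an $(s,t)$-path. For layered graphs with monotone costs and arbitrary $\lambda$, the modified costs can therefore be placed on $G$ itself. This gives [8, Theorem 5].

The proofs in [8] fix one direction of monotonicity for the whole graph, as we have done. The wording of [8, Definition 8] could also allow the direction to vary from path to path. The next statement covers that reading under a weaker assumption.

**Corollary 1.** *Let $c\ge0$, and let $G$ be acyclic or $\lambda\ge0$. If the costs are non-increasing or non-decreasing along at least one optimal path, then Univ-SPP$(|E|)$ is solved by one sum-SPP in an acyclic graph of polynomial size.*

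*Proof.* Take a source, a sink, and nodes $(e,k)$ for $e\in E$ and $1\le k\le m$. Draw an edge

- from the source to $(e,1)$ if $e$ leaves $s$;
- from $(e,k)$ to $(e',k+1)$ if $k<m$, $e'$ starts where $e$ ends, and $c(e')\le c(e)$;
- from $(e,k)$ to the sink if $e$ enters $t$.

Edges into $(e,k)$ cost $\lambda_kc(e)$, and edges into the sink cost $0$. The source-sink paths represent exactly the non-increasing $(s,t)$-walks with at most $m$ edges, and their sum costs are given by (3).

Build the same graph for the reverse of $G$, and identify the two sources and the two sinks. A shortest path now gives a walk minimizing $f_\lambda$ among those with at most $m$ edges that are monotone in either direction. These include an optimal path of $G$. By Theorem 2 a), the walk found is optimal for $G'$ and yields an optimal path of $G$. □

## 5 Conclusions

The hardness of both versions of Univ-SPP follows from the single identity (2). Counted from 3-SAT, this replaces the reduction to Hamiltonian paths, its gadget analysis, and the separate transfers to the two versions. The conclusion is also stronger than in [8], since it holds for acyclic graphs and non-negative weights simultaneously.

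For Theorem 2 the gain is more modest. Reading $G'$ as a list of walks condenses Lemmas 2–4 of [8] into one comparison. Reversal replaces the separate construction for non-decreasing costs, and the theorem on layered graphs becomes a consequence instead of a prerequisite. By Theorem 1, monotonicity cannot simply be omitted from Theorem 2 b) unless P = NP, even when $G$ is acyclic and $\lambda\ge0$.
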